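\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{claim}{Claim}[section]
\newcommand{\Alg}{\textsf{Alg}}
\newcommand{\Opt}{\textsf{Opt}}
\newcommand{\Adv}{\textsf{Adv}}
\newcommand{\Auc}{\textsf{Auction}}
\newcommand{\Floor}{\textsf{Floor}}
\newcommand{\Pair}{\textsf{Pair}}
\begin{document}

\begin{center}
{\Large\bf Multi-Queue Buffer Management without Class Segregation:\\[1mm]
Deterministic Competitive Ratio Below 3 and Above 2}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}\medskip

\noindent{\bf Abstract:}
When each queue of a switch stores packets of a single value (class segregation), the algorithm \textsf{Greedy} is 2-competitive. We ask how much of this guarantee survives when packets of arbitrary values share preemptive FIFO queues. In the worst case over the number and the size of the queues, the optimal deterministic competitive ratio of this model has been known since 2004 to lie between 2 and 3. We show that it is neither. For any number of queues of any sizes, we give a deterministic algorithm whose competitive ratio is less than $1+1/\ln 2<2.443$. For queues of size two, we show that the optimal deterministic ratio, in the worst case over the number of queues, is exactly $59/29>2$. The upper bounds extend to any fixed downward-closed constraint on the sets of queues that may transmit together. The same method gives a deterministic $4.886$-competitive algorithm for combined input and output queued switches with preemptive FIFO queues and any speedup, where the previous bound was $7.47$.

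\section{Introduction}

A switch that supports Quality of Service (QoS) attaches a value to each packet, and tries to deliver as much value as its bounded buffers allow. It has to decide which packets to keep and which queue to serve before it sees the future traffic. Its policy is therefore an online algorithm, and is evaluated by comparison with an optimal offline algorithm.

One way to organize the buffers is {\it class segregation\/}, in which every queue is reserved for one packet value. This model was introduced by Al-Bawani and Souza \cite{ABS} and analyzed further by Itoh and Yoshimoto \cite{IY1,IY2}. Under class segregation, a most valuable packet is always at the head of a queue, and the algorithm \textsf{Greedy} that transmits such a packet is 2-competitive. Without class segregation, a valuable packet may be blocked by cheap ones, and the switch must either spend time on them or discard them. This raises two questions. Does class segregation really improve the achievable competitive ratio? If so, by how much?

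\subsection{Multi-Queue Buffer Management}\label{subsec-model}

For integers $a\le b$, we write $[a,b]=\{a,a+1,\ldots,b\}$. We study the general-valued preemptive multi-queue model of Azar and Richter \cite{AR1,AR2}. There are $m$ FIFO queues $Q_1,\ldots,Q_m$, initially empty, and $Q_i$ has size $B_i\ge1$. An input $\sigma$ is a sequence of {\it arrive events\/} and {\it send events\/}. At an arrive event, a packet with an arbitrary positive value arrives at a specified queue, and is either rejected or appended to that queue. An algorithm may discard buffered packets at any time, and $Q_i$ may never store more than $B_i$ packets. At a send event, the algorithm may choose one queue and transmit the packet at its head. There are finitely many arrive events, followed by enough send events to empty the queues.

The {\it benefit\/} $\Alg(\sigma)$ of an algorithm \Alg{} is the total value that it transmits. Let \Opt{} be an optimal offline algorithm. An online algorithm \Alg{} is {\it $c$-competitive\/} if $\Opt(\sigma)\le c\cdot\Alg(\sigma)$ for every $\sigma$. All online algorithms in this paper are deterministic.

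Our upper bounds hold in a wider setting. A {\it service family\/} is a fixed family $\mathcal F$ of subsets of $[1,m]$ that contains all singletons and is closed under taking subsets. At a send event, an (online or offline) algorithm chooses a set in $\mathcal F$ and transmits the heads of all the queues in that set. The multi-queue model is the case in which $\mathcal F$ consists of the sets of size at most one. An input-queued crossbar switch is the case in which $\mathcal F$ consists of the matchings of a bipartite graph.

\subsection{Main Results}

For each $B\ge1$, let
\[
H_B=\frac1B+\frac1{B+1}+\cdots+\frac1{2B-1},\qquad c_B=1+\frac1{H_B}.
\]
Since $H_B$ decreases strictly to $\ln2$, the sequence $c_1=2$, $c_2=11/5$, $c_3=107/47,\ldots$ increases to $1+1/\ln2<2.443$. We show the following results for arbitrary packet values.
\begin{enumerate}
\item[(1)] If all queues have size at most $B$, there is a $c_B$-competitive algorithm for every $m$ and every service family (Theorem \ref{thm-general}). It discards a packet only when a queue overflows.
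\item[(2)] If all queues have size at most two, there is a $59/29$-competitive algorithm for every $m$ and every service family (Theorem \ref{thm-two}).
\item[(3)] For every $\varepsilon>0$ and all sufficiently large $m$, no deterministic algorithm is $(59/29-\varepsilon)$-competitive in the multi-queue model with $m$ queues of size two (Theorem \ref{thm-lower}).
\item[(4)] For combined input and output queued (CIOQ) switches with preemptive FIFO queues, input queues of size at most $B$ and any speedup, there is a $2c_B$-competitive algorithm (Theorem \ref{thm-cioq}). Note that $2c_B<4.886$.
\end{enumerate}
By (3), the ratio 2 that \textsf{Greedy} attains under class segregation cannot be attained deterministically without it. By (1), giving up class segregation adds less than $0.443$ to the worst-case ratio. We do not determine the optimal ratio for $B\ge3$.

All our algorithms have the same form. Each queue computes a {\it price\/} from its own history, and the switch serves the queues that offer the most. For (1), the price is a weighted average of the value levels at which the queue has recently been full. In particular, the algorithm does not rank the queues by the values of their heads.

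\subsection{Related Works}

For the model with class segregation, Al-Bawani and Souza \cite[Theorem 2.1]{ABS} showed that \textsf{Greedy} is 2-competitive for any number of queues of any sizes. For one queue per value, bounds below 2 that depend on the values were given in \cite{IY1,ABS,IY2}. Kawahara et al.\ \cite{KKM} determined the exact ratio of \textsf{Greedy} for queues of equal size.

For the unit-valued model, the known deterministic lower bounds are $2-1/m$ for $B=1$ \cite{AR1}, $13/7$ for $B=2$ \cite{AS}, and $e/(e-1)$ for every $B$ \cite{AS,Bi}, the last two as $m\to\infty$. The ratio $13/7$ is attained for $B=2$ \cite{AS}, and $e/(e-1)$ is approached for $B\gg\log m$ \cite{AL}.

For the general-valued preemptive model, Azar and Richter \cite{AR2} showed that the algorithm {\sc transmit-largest-head} ({\sc tlh}) is 3-competitive. Itoh and Takahashi \cite{IT} refined the bound to $3-1/\alpha$ for values between 1 and $\alpha$. Smaller ratios are known when there are only two packet values \cite{AR1,KMO} or only one queue \cite{EW}; see \cite{G} for a survey. For arbitrary values and arbitrary $m$ and $B$, we know of no earlier constant upper bound below 3, and of no earlier lower bound above 2. A finer analysis of {\sc tlh} cannot give our results, because its ratio is at least $3-1/B$ as $m\to\infty$ (see Appendix \ref{app}). Table \ref{tab} compares the bounds.

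\begin{table}[htb]
\caption{Deterministic Competitive Ratio (General-Valued Model, Unbounded $m$)}\label{tab}
\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c||c|c||c|c|}\hline
 & \multicolumn{2}{c||}{Upper Bound} & \multicolumn{2}{c|}{Lower Bound}\\ \cline{2-5}
Queue size & Previous & This paper & Previous & This paper\\ \hline
$B=2$ & 3 \cite{AR2} & $59/29$ & $13/7$ \cite{AS} & $59/29$\\
fixed $B\ge3$ & 3 \cite{AR2} & $c_B$ & $e/(e-1)$ \cite{AS} & ---\\
worst case over $B$ & 3 \cite{AR2} & $1+1/\ln2$ & 2 \cite{AR1} & $59/29$\\ \hline
\end{tabular}
\end{center}
\end{table}

For CIOQ switches with preemptive FIFO queues, arbitrary values and arbitrary speedup, Azar and Richter \cite{AR3} gave an 8-competitive algorithm, and Kesselman et al.\ \cite{KKS} improved the bound to $7.47$. When the queues need not be FIFO, Al-Bawani et al.\ \cite{ABEW} obtained $5.83$.

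We use several earlier ideas. Counting the packets above each value threshold separately underlies the zero-one principle \cite{AR2} and the analyses in \cite{ABS,IY1}. Our prices play the role of the dual variables in online allocation \cite{BJN}, and are related to the water levels of \cite{AL}. Serving a feasible set of maximum weight, with a deduction for downstream congestion, goes back to Tassiulas and Ephremides \cite{TE}. Our lower bound combines geometrically growing values, as in single-queue lower bounds \cite{AMZ,KMS}, with the refilling of unserved queues, as in unit-valued lower bounds \cite{AR1,AS}.

\section{Preliminaries}

A {\it priced policy\/} is an online rule for operating a single queue. It decides which packets to accept and to discard. Just before each send event $t$, it announces a price $p(t)\ge0$, which must be 0 if the queue is empty. It is then told whether the queue is {\it selected\/} at $t$. Only a nonempty queue can be selected, and a selected queue must transmit a packet, possibly after discarding others. A queue that is not selected transmits nothing.

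A {\it run\/} of a priced policy is a finite sequence of arrive and send events, with arbitrary selections, at the end of which the queue is empty. Let $T$ be the set of send events at which the queue is selected, and let $v(t)$ be the value transmitted at $t\in T$. An {\it offline schedule\/} for the run is any way of operating a queue of the same size on the same arrivals. It may transmit one packet at any send event, regardless of the selections. Let $T^*$ be the set of send events at which it transmits, and let $v^*(t)$ be the value that it transmits at $t\in T^*$. We say that the policy is {\it $c$-safe\/} if, for every run and every offline schedule,
\begin{equation}\label{eq-safe}
\sum_{t\in T^*}\bigl(v^*(t)-p(t)\bigr)+\sum_{t\in T}p(t)\ \le\ c\sum_{t\in T}v(t).
\end{equation}
A $c$-safe policy is also $c'$-safe for every $c'\ge c$.

Suppose that a priced policy is given for each queue. At a send event, the online algorithm \Auc{} selects a set in $\mathcal F$ that consists of nonempty queues and has maximum total price. Among such sets it takes one of maximum cardinality, so it eventually empties all queues. In the multi-queue model, \Auc{} simply serves a nonempty queue with the highest price.

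We say that a queue of size $B$ uses {\it greedy admission\/} if it appends every arriving packet, then discards a cheapest packet if there are $B+1$ packets, and never discards a packet otherwise. The {\it floor\/} of a queue is the smallest value in it if the queue is full, and is 0 if it is not.

\section{Relationships Between Auction and Opt}

\subsection{From One Queue to Many Queues}

The following lemma reduces the design of an algorithm to a problem on a single queue.

\begin{lemma}\label{lem-compose}
If every queue uses a $c$-safe priced policy, then \Auc{} is $c$-competitive for every service family.
\end{lemma}
\begin{proof}
Fix $\sigma$. On each queue, \Auc{} induces a run and \Opt{} induces an offline schedule. Let $S(t)$ and $S^*(t)$ be the sets of queues from which \Auc{} and \Opt{} transmit at $t$, and let $p_i(t)$ be the price of $Q_i$. Summing Eq.~(\ref{eq-safe}) over the queues, we obtain
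\[
\Opt(\sigma)\le c\cdot\Auc(\sigma)+\sum_t\Bigl(\sum_{i\in S^*(t)}p_i(t)-\sum_{i\in S(t)}p_i(t)\Bigr).
\]
Delete from $S^*(t)$ the queues that are empty for \Auc. The remaining set has the same total price, and \Auc{} could have selected it. Thus every term of the outer sum is at most 0.
\end{proof}

\subsection{Prices for Queues of Arbitrary Size}

The policy \Floor{} for a queue of size $B$ uses greedy admission, and transmits the head when it is selected. Let $\mu_0$ be the current floor of the queue. For $k\ge1$, let $\mu_k$ be the floor just before the $k$th most recent transmission from this queue, or 0 if there have been fewer than $k$ transmissions. The price is
\begin{equation}\label{eq-price}
p=\frac1{H_B}\sum_{k=0}^{B-1}\frac{\max\{\mu_0,\mu_1,\ldots,\mu_k\}}{B+k}.
\end{equation}
A full queue needs at least $B$ transmissions to become empty. Hence an empty queue has $\mu_0=\cdots=\mu_{B-1}=0$, and its price is 0 as required.

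\begin{lemma}\label{lem-floor}
For a queue of size $B$, the policy \Floor{} is $c_B$-safe.
\end{lemma}

\subsection{Prices for Queues of Size Two}

The policy \Pair{} for a queue of size two maintains two numbers $p$ and $q$, initially 0, and announces $p$ as its price. Let $x\ge y$ be the values of the buffered packets, where a missing packet has value 0. We call the queue {\it rising\/} if it stores two packets and the head is strictly cheaper than the tail. In the rules below, $x$ and $y$ are the values before the event.

When a packet of value $z$ arrives, \Pair{} acts as follows.
\begin{enumerate}
\item[(A1)] If $z\le y$, it rejects the packet.
\item[(A2)] If $y<z\le x$, it keeps only the packet of value $x$, appends the new packet, and sets $p\leftarrow\max\{p,z\}$ and $q\leftarrow\max\{q,z\}$.
\item[(A3)] If $z>x$, it keeps only one packet of value $x$ (none if $x=0$), appends the new packet, and sets $p\leftarrow(12z+17x)/29$ and $q\leftarrow x$.
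\end{enumerate}
When the queue is selected, \Pair{} acts as follows.
\begin{enumerate}
\item[(S1)] If there is one packet, it transmits this packet and sets $p,q\leftarrow0$.
\item[(S2)] If there are two packets and the queue is not rising, it transmits the head and sets $p,q\leftarrow14y/29$.
\item[(S3)] If the queue is rising and $2x\ge7y$, it discards the head, transmits the other packet, and sets $p,q\leftarrow0$.
\item[(S4)] If the queue is rising and $2x<7y$, it transmits the head and sets $p\leftarrow(18x-4y)/29$ and $q\leftarrow(6x+8y)/29$.
\end{enumerate}
The queue becomes empty only by (S1) or (S3), so an empty queue has price 0.

\begin{lemma}\label{lem-pair}
For a queue of size two, the policy \Pair{} is $59/29$-safe.
\end{lemma}

Lemmas \ref{lem-floor} and \ref{lem-pair} are proved in Subsections \ref{pf-floor} and \ref{pf-pair}, respectively.

\section{Competitive Ratio of the Algorithm Auction}

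\subsection{Multi-Queue Switches}

\begin{thm}\label{thm-general}
Assume that all queues have size at most $B$. For any number of queues, any service family and arbitrary packet values, \Auc{} with the policy \Floor{} is $c_B$-competitive, where $c_B<1+1/\ln2$.
\end{thm}
\begin{proof}
By Lemma \ref{lem-floor}, the policy of $Q_i$ is $c_{B_i}$-safe, and $c_{B_i}\le c_B$. Apply Lemma \ref{lem-compose}.
\end{proof}

\begin{thm}\label{thm-two}
Assume that all queues have size at most two. Let the queues of size one use \Floor{} and those of size two use \Pair. For any number of queues, any service family and arbitrary packet values, \Auc{} is $59/29$-competitive.
\end{thm}
\begin{proof}
Since $c_1=2<59/29$, this follows from Lemmas \ref{lem-compose}, \ref{lem-floor} and \ref{lem-pair}.
\end{proof}

\subsection{CIOQ Switches}

A CIOQ switch \cite{AR3,KKS} has an input queue $Q_{ij}$ for each input port $i$ and output port $j$, and an output queue $R_j$ for each output port $j$. All queues are FIFO, preemptive and of bounded size. In each time slot, packets first arrive at the input queues. Then a number of {\it cycles\/} take place; this number is the {\it speedup\/}. In a cycle, the algorithm chooses a matching between input and output ports, and moves the head of $Q_{ij}$ to $R_j$ for each matched pair $(i,j)$. Finally, each output queue may send its head. The benefit is the total value sent from the output queues.

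Assume that the input queues have size at most $B$. The algorithm $\Auc'$ runs \Floor{} on each input queue, with the cycles as send events. Each output queue uses greedy admission and sends whenever it is nonempty. At the start of a cycle, let $p_{ij}$ be the price of $Q_{ij}$, let $h_{ij}$ be the value of its head, and let $\lambda_j$ be the floor of $R_j$. Each nonempty $Q_{ij}$ is given the weight
\[
\omega_{ij}=p_{ij}-c_B\min\{h_{ij},\lambda_j\}.
\]
Then $\Auc'$ chooses a matching of nonempty queues that has maximum weight, and maximum cardinality subject to this. No weight is negative when the output queues are empty, so all queues are eventually emptied.

\begin{thm}\label{thm-cioq}
For CIOQ switches with preemptive FIFO queues, input queues of size at most $B$, output queues of any sizes, any speedup and arbitrary packet values, $\Auc'$ is $2c_B$-competitive.
\end{thm}
\begin{proof}
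We may assume that \Opt{} accepts only the packets that it eventually sends from an output queue, and that its nonempty output queues always send. Let $\sum_A$ and $\sum_O$ denote sums over the moves of $\Auc'$ and of \Opt, respectively. Each summand refers to the state of $\Auc'$ at the start of the cycle in question.

A move of $\Auc'$ from $Q_{ij}$ causes a loss of exactly $\min\{h_{ij},\lambda_j\}$ at $R_j$. Hence $\Auc'(\sigma)=\sum_A(h_{ij}-\min\{h_{ij},\lambda_j\})$. By Lemma \ref{lem-floor}, summed over the input queues,
\[
\Opt(\sigma)\le\sum\nolimits_Op_{ij}+\sum\nolimits_A(c_Bh_{ij}-p_{ij})
=c_B\,\Auc'(\sigma)+\sum\nolimits_Op_{ij}-\sum\nolimits_A\omega_{ij}.
\]
The number $p_{ij}-c_B\lambda_j$ is at most $\omega_{ij}$ if $Q_{ij}$ is nonempty for $\Auc'$, and is at most 0 otherwise. The choice of the matchings therefore gives $\sum_O(p_{ij}-c_B\lambda_j)\le\sum_A\omega_{ij}$, and so
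\[
\Opt(\sigma)\le c_B\,\Auc'(\sigma)+c_B\sum\nolimits_O\lambda_j.
\]

It remains to show that $\sum_O\lambda_j\le\Auc'(\sigma)$. Let $C$ be the size of $R_j$. Suppose that \Opt{} moves a packet to $R_j$ in a cycle of slot $\tau$ in which $\lambda_j=\lambda>0$. Then \Opt{} sends this packet in some slot $\tau'\in[\tau,\tau+C-1]$.

From that cycle on, when $\Auc'$ has sent $r<C$ further packets from $R_j$, the first $C-r$ positions of its $R_j$ hold packets of value at least $\lambda$. This is true initially and is preserved by sending. It is also preserved by an overflow: if one of these packets is discarded as a cheapest one, then all the $C$ remaining packets have value at least $\lambda$. Thus $\Auc'$ sends a value of at least $\lambda$ from $R_j$ in slot $\tau'$. Distinct packets of \Opt{} give distinct pairs $(j,\tau')$, which completes the proof.
\end{proof}

\section{Lower Bound for Queues of Size Two}\label{sec-lower}

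In this section, we consider the multi-queue model with $m$ queues of size two. Let
\[
\rho=\frac{59}{29},\qquad w=\frac{17}{29},\qquad \alpha=\frac72.
\]
Fix an online algorithm \Alg. We may assume that at each send event, \Alg{} either transmits a packet or is left with all queues empty. Indeed, we can simulate any algorithm while storing those of its buffered packets that we have not yet transmitted. If it transmits a packet that we store, we do the same, and otherwise we transmit any head. This does not decrease the benefit.

We construct an input in {\it rounds\/}, together with an offline algorithm \Adv. Each queue is {\it open\/} or {\it closed\/}, and initially all are open. A queue is closed only when it is empty for \Alg, and it never receives a packet afterwards. At each send event of a round, exactly one open queue is regarded as {\it served\/}. This is the queue from which \Alg{} transmits. If \Alg{} transmits nothing, then all its queues are empty, and we regard an arbitrary open queue as served with a packet of value 0.

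Each round has a {\it level\/} $a>0$. When it starts, all earlier packets have value at most $a$, and all open queues are empty for \Adv. Let $n\ge1$ and $n'$ be the numbers of open queues at its start and at its end. There are two kinds of rounds.

\medskip\noindent{\bf Climbing round.}
Each open queue receives a packet of value $a$ and then a packet of value $\alpha a$. Send events follow, with no further arrivals. A queue is closed when \Alg{} transmits its packet of value $\alpha a$, or when it is served for the second time in this round. In either case it is empty for \Alg, by the FIFO order or by its size. The round ends as soon as the number of its send events is at least the current number of open queues. The next round has level $\alpha a$.

\medskip\noindent{\bf Flat round.}
Each open queue receives two packets of value $a$, and send events follow. Before each send event other than the first, every open queue that has not been served in this round receives one more packet of value $a$. A queue is closed when it is served for the second time in this round. It is then empty for \Alg, since it has received nothing after it was first served. The round ends when $n'=\lfloor n/3\rfloor$ queues remain open. The next round has level $a$.

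\medskip
For a round, let $V$ be the total value that \Alg{} transmits in it, and let $V^*$ be the total value that \Adv{} accepts in it. The algorithm \Adv{} never discards an accepted packet. Its packets in closed queues wait there and are transmitted after the last round.

\begin{lemma}\label{lem-climb}
In a climbing round, $n'+1\ge(n+1)/2$. Moreover, \Adv{} can act so that its open queues are empty at the end of the round and
\[
V^*-\rho V\ge w(\alpha an'-an)-3a.
\]
\end{lemma}

\begin{lemma}\label{lem-flat}
In a flat round, \Adv{} can act so that its open queues are empty at the end of the round, $V^*\ge an$, and
\[
V^*-\rho V\ge w(an'-an)-3a.
\]
\end{lemma}

These lemmas are proved in Subsections \ref{pf-climb} and \ref{pf-flat}. They show that Theorem \ref{thm-two} is tight.

\begin{thm}\label{thm-lower}
For every $\varepsilon>0$ and all sufficiently large $m$, no deterministic online algorithm is $(59/29-\varepsilon)$-competitive in the general-valued preemptive multi-queue model with $m$ FIFO queues of size two.
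\end{thm}
\begin{proof}
Fix $L\ge1$ and let $m\ge2^{L+1}$. The input $\sigma$ starts at level 1 with $L$ climbing rounds. By Lemma \ref{lem-climb}, at least $m/2^L-1\ge1$ queues are still open after them. It continues with flat rounds of level $\alpha^L$ until no queue is open, which takes at most $1+\log_3m$ rounds. All queues of \Alg{} are then empty, and further send events let \Adv{} empty its queues.

Sum the bounds of Lemmas \ref{lem-climb} and \ref{lem-flat} over the rounds. The product of the level and the number of open queues telescopes from $m$ to 0, so
\[
\Adv(\sigma)-\rho\cdot\Alg(\sigma)\ge-wm-3\alpha^L(L+1+\log_3m).
\]
The first flat round alone gives $\Adv(\sigma)\ge\alpha^L(m/2^L-1)$. Hence
\[
\rho\cdot\frac{\Alg(\sigma)}{\Opt(\sigma)}\le\rho\cdot\frac{\Alg(\sigma)}{\Adv(\sigma)}
\le1+\frac{wm+3\alpha^L(L+1+\log_3m)}{\alpha^L(m/2^L-1)}.
\]
The right-hand side does not depend on \Alg, and it tends to $1+w(4/7)^L$ as $m\to\infty$. The theorem follows by taking first $L$ and then $m$ large enough.
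\end{proof}

The construction can start at an arbitrarily high level. So the theorem remains true if an additive constant is allowed in the definition of competitiveness.

\section{Proofs of Lemmas}

\subsection{Proof of Lemma \ref{lem-floor}}\label{pf-floor}

Write $c=c_B$. For each $k\in[0,B]$, let
\[
\pi_k=\frac1{H_B}\sum_{j=k}^{B-1}\frac1{B+j},
\]
so that $1=\pi_0>\pi_1>\cdots>\pi_B=0$.

\begin{claim}\label{claim-id}
For each $k\in[0,B]$, we have $(B+k-1)(1-\pi_k)+\sum_{j=0}^{k-1}\pi_j=ck$.
\end{claim}
\begin{proof}
Both sides are 0 for $k=0$. From $k$ to $k+1$, the left-hand side increases by $(B+k)(\pi_k-\pi_{k+1})+1=1/H_B+1=c$.
\end{proof}

Fix a run and an offline schedule. For a threshold $\theta>0$ and a send event $t$, let $p_\theta(t)=\pi_k$, where $k$ is the least index in $[0,B-1]$ such that $\mu_k\ge\theta$ just before $t$. If there is no such index, let $p_\theta(t)=0$. By Eq.~(\ref{eq-price}), we have $p(t)=\int_0^\infty p_\theta(t)\,d\theta$.

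Call a packet {\it heavy\/} if its value is at least $\theta$. Let $F_\theta$ be the number of heavy packets that \Floor{} transmits. We will show that
\begin{equation}\label{eq-layer}
\sum_{t\in T^*:\,v^*(t)\ge\theta}\bigl(1-p_\theta(t)\bigr)+\sum_{t\in T}p_\theta(t)\le cF_\theta.
\end{equation}
Integrating Eq.~(\ref{eq-layer}) over $\theta$ gives Eq.~(\ref{eq-safe}), because
\[
v^*(t)-p(t)\le\int_0^{v^*(t)}\bigl(1-p_\theta(t)\bigr)\,d\theta
\quad\mbox{and}\quad
\int_0^\infty F_\theta\,d\theta=\sum_{t\in T}v(t).
\]

Fix $\theta$, and call the queue of \Floor{} {\it saturated\/} if it stores $B$ heavy packets. Under greedy admission, a saturated queue stays saturated until its next transmission. When a packet arrives at an unsaturated queue, no heavy packet is lost, since an overflowing queue then contains a packet that is not heavy. If the queue is never saturated, then $p_\theta$ is always 0 and \Floor{} transmits every heavy packet, so Eq.~(\ref{eq-layer}) holds.

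Otherwise, we define {\it phases\/}. The {\it initial\/} phase lasts from the start of the run through the first arrive event that saturates the queue. Every other phase starts with a send event at which the saturated queue transmits. It is an {\it inner\/} phase if the queue is saturated again later, and it then ends with the first arrive event at which this happens. The last phase, called {\it final\/}, lasts until the end of the run.

At a send event outside the phases, the queue is saturated and not selected. Since $p_\theta=1$ there, such an event contributes nothing to either side of Eq.~(\ref{eq-layer}). The {\it cost\/} of a phase is the contribution of its send events to the left-hand side. Note that \Floor{} loses no heavy packet during a phase.

\begin{claim}\label{claim-inner}
If \Floor{} transmits $f$ heavy packets in an inner phase, then the cost of the phase is at most $cf$.
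\end{claim}
\begin{proof}
Let $k$ be the minimum of $B$ and the number of transmissions of \Floor{} in the phase. The phase starts with $B$ heavy packets in the queue. By the FIFO order, the first $k$ transmitted packets are heavy, so $f\ge k$.

At a send event that is preceded by $j$ transmissions in the phase, we have $p_\theta=\pi_{\min\{j,B\}}$. Thus $p_\theta\ge\pi_k$ throughout the phase, and the events in $T$ contribute $\sum_{j=0}^{k-1}\pi_j$ to the second sum in Eq.~(\ref{eq-layer}).

The phase starts and ends with $B$ heavy packets in the queue, so exactly $f$ heavy packets arrive in it. The last of them arrives after all its send events. The offline schedule stores at most $B$ packets when the phase starts, and hence transmits at most $B+f-1$ heavy packets in the phase. By Claim \ref{claim-id}, the cost is at most
\[
(B+f-1)(1-\pi_k)+\sum_{j=0}^{k-1}\pi_j=ck+(f-k)(1-\pi_k)\le cf.\qedhere
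\]
\end{proof}

\begin{claim}\label{claim-ends}
If \Floor{} transmits $f_0$ heavy packets in the initial phase and $f$ heavy packets in the final phase, then the total cost of these two phases is at most $c(f_0+f)$.
\end{claim}
\begin{proof}
In the initial phase, $p_\theta=0$. Exactly $f_0+B$ heavy packets arrive in it, the last of them after all its send events. So its cost is at most $f_0+B-1$.

The final phase starts with $B$ heavy packets and ends with an empty queue. Hence $f\ge B$, and exactly $f-B$ heavy packets arrive in it. The offline schedule therefore transmits at most $f$ heavy packets in this phase. The second sum in Eq.~(\ref{eq-layer}) receives $\sum_{j=0}^{B-1}\pi_j$, which equals $cB-(2B-1)$ by Claim \ref{claim-id} for $k=B$. So the total cost is at most
\[
(f_0+B-1)+f+cB-(2B-1)=f_0+f+(c-1)B\le c(f_0+f).\qedhere
\]
\end{proof}

Summing the bounds of Claims \ref{claim-inner} and \ref{claim-ends} over the phases gives Eq.~(\ref{eq-layer}). \qed

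\subsection{Proof of Lemma \ref{lem-pair}}\label{pf-pair}

We first bound the numbers $p$ and $q$. Primes denote values after an event.

\begin{claim}\label{claim-inv}
The following hold at all times:
\begin{enumerate}
\item[\rm(a)] $y\le q\le p\le x$;
\item[\rm(b)] $29(2p+q)\le42x+45y$;
\item[\rm(c)] if the queue is rising, then $29p=12x+17y$ and $q=y$.
\end{enumerate}
\end{claim}
\begin{proof}
All three hold initially, and (A1) changes nothing.

After (A2), we have $x'=x$ and $y'=z$, the queue is not rising, and (a) is clear. If $z\le p$, then $p'=p$ and $q'-q\le z-y$, so (b) is preserved. If $z>p$, then $p'=q'=z$, and (b) reads $87z\le42x+45z$, which is true.

After (A3), we have $x'=z$ and $y'=x$. Both (a) and (c) are clear, and (b) follows from $29(2p'+q')=24z+63x\le42z+45x$.

After (S1) or (S3), all four numbers are 0. After (S2) or (S4), one packet remains, and $29(2p'+q')=42x'$. For (S2), we have $x'=y$, and (a) is clear. For (S4), we have $x'=x$, and (a) follows from $0\le6x+8y\le18x-4y\le29x$.
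\end{proof}

Fix a run and an offline schedule. Let $o_1\ge o_2$ be the values that the offline schedule currently stores, with 0 for a missing packet. Write $u^+=\max\{u,0\}$, and define
\[
G=(o_1-p)^++(o_2-q)^+,\qquad
\Phi=G+\sum_{t\in T^*}\bigl(v^*(t)-p(t)\bigr)+\sum_{t\in T}\Bigl(p(t)-\frac{59}{29}\,v(t)\Bigr),
\]
where the sums range over the send events so far. We show by induction on the events that
\begin{equation}\label{eq-phi}
29\,\Phi\le17x.
\end{equation}
At the end of the run, $x=0$ and $G\ge0$, so Eq.~(\ref{eq-phi}) gives Eq.~(\ref{eq-safe}) with $c=59/29$.

Initially, both sides are 0. Lowering $o_1$ or $o_2$, or raising $p$ or $q$, does not increase $G$. In particular, discarding by the offline schedule preserves Eq.~(\ref{eq-phi}). Lowering $p$ or $q$ increases $G$ by at most the amount of the decrease.

\medskip\noindent{\it Arrive event.}
Let $z$ be the arriving value. Let $N^*(\theta)$ and $N(\theta)$ count the entries that are at least $\theta$ in $(o_1,o_2)$ and in $(p,q)$, respectively. Both pairs are sorted, so
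\[
G=\int_0^\infty\bigl(N^*(\theta)-N(\theta)\bigr)^+d\theta.
\]
Suppose that we add $z$ to each pair and keep its two largest entries. For $\theta>z$ the counts are unchanged, and for $\theta\le z$ both undergo the map $n\mapsto\min\{n+1,2\}$. So $G$ does not increase.

The actual new pair of the offline schedule is entrywise at most the two largest of $o_1,o_2,z$. For (A1) and (A2), Claim \ref{claim-inv}(a) shows that $(p',q')$ is entrywise at least the two largest of $p,q,z$. In these cases $\Phi$ does not increase, and $x'=x$. For (A3), the pair $(z,x)$ is entrywise at least the two largest of $p,q,z$. We obtain $(p',q')$ from $(z,x)$ by lowering its first entry by $17(z-x)/29$. Hence $29\Phi'\le17x+17(z-x)=17x'$.

\medskip\noindent{\it Send event.}
We let the offline schedule move first. If it transmits $o_1$, then $\Phi$ changes by
\[
(o_1-p)+(o_2-p)^+-(o_1-p)^+-(o_2-q)^+\le0.
\]
If it transmits $o_2$, then $\Phi$ changes by $(o_2-p)-(o_2-q)^+\le0$. Both inequalities use $q\le p$.

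Now suppose that the queue of \Pair{} is selected and transmits a value $v$. We have $p'\le p$ and $q'\le q$. For (S1)--(S3) this follows from Claim \ref{claim-inv}(a), and for (S4), Claim \ref{claim-inv}(c) gives $p-p'=q-q'=(21y-6x)/29>0$. Thus $G$ increases by at most $(p-p')+(q-q')$, and
\[
29\,\Phi'\le17x+29(2p+q)-29(p'+q')-59v.
\]
We use Claim \ref{claim-inv}(b) for (S1) and (S2), and Claim \ref{claim-inv}(c) for (S3) and (S4). This gives
\[
\begin{array}{ll}
\mbox{(S1)} & 29\,\Phi'\le17x+42x-59x=0;\\[1mm]
\mbox{(S2)} & 29\,\Phi'\le17x+(42x+45y)-28y-59x=17y;\\[1mm]
\mbox{(S3)} & 29\,\Phi'\le17x+(24x+63y)-59x=9(7y-2x)\le0;\\[1mm]
\mbox{(S4)} & 29\,\Phi'\le17x+(24x+63y)-(24x+4y)-59y=17x.
\end{array}
\]
In these four cases $x'$ equals $0$, $y$, $0$ and $x$, respectively. So Eq.~(\ref{eq-phi}) is preserved. \qed

\subsection{Proof of Lemma \ref{lem-climb}}\label{pf-climb}

Let $K$ be the number of send events in the round. The number of send events so far minus the number of open queues starts at $-n$, and increases by 1 or 2 at each send event. Hence $n'\le K\le n'+1$. At most one queue is closed at each send event, so $n-n'\le K\le n'+1$. This gives $n'+1\ge(n+1)/2$.

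Let $d_1$ and $d_2$ be the numbers of queues closed in this round after being served once and twice, respectively. Let $s$ be the number of queues that are served once and stay open. Then
\[
n=n'+d_1+d_2,\qquad K=s+d_1+2d_2.
\]
In each queue, the new packet of value $\alpha a$ is the only packet of value greater than $a$. Therefore
\[
V\le a\bigl(s+\alpha d_1+(1+\alpha)d_2\bigr).
\]

In each queue that stays open, \Adv{} accepts only the packet of value $\alpha a$. It transmits these $n'\le K$ packets during the round. In each queue that is closed in this round, \Adv{} accepts both packets. So
\[
V^*=a\bigl(\alpha n'+(1+\alpha)(d_1+d_2)\bigr).
\]
The constants satisfy
\[
\alpha(1-w)+w=\rho,\qquad 1+\alpha+w-\rho\alpha=-\rho.
\]
It follows that
\begin{align*}
\frac{V^*-\rho V}{a}-w(\alpha n'-n)
&\ge\bigl(\alpha(1-w)+w\bigr)n'+(1+\alpha+w-\rho\alpha)(d_1+d_2)-\rho(s+d_2)\\
&=\rho(n'-s-d_1-2d_2)=\rho(n'-K)\ge-\rho>-3,
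\end{align*}
which proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem-flat}}\label{pf-flat}

Call a send event of the round {\it first\/} or {\it second\/} according to whether its queue is served for the first or the second time in the round. Let $f\in[1,n]$ be the number of first events. There are $n-n'\ge2n'$ second events, and
\[
V\le a(f+n-n').
\]

Let $Q$ be the queue served at the last of the first events. It receives a packet immediately before every send event of the round up to and including that one. In $Q$, the algorithm \Adv{} accepts one packet immediately before each first event, transmits it at that event, and accepts nothing else. In each of the other $n-1$ queues, \Adv{} accepts just the two initial packets. It uses the second events to empty those among them that stay open. Thus
\[
V^*=a(f+2n-2)\ge an.
\]
Since $f\le n$ and $\rho>1$, we obtain
\begin{align*}
\frac{V^*-\rho V}{a}-w(n'-n)
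&\ge(3-2\rho+w)n+(\rho-w)n'-2\\
&=\frac{14}{29}(3n'-n)-2>-3,
\end{align*}
where the last inequality uses $3n'\ge n-2$. \qed

\section{Concluding Remarks}

We have studied preemptive FIFO multi-queue switches in which packets of different values share a queue. Let $\rho^*$ be the optimal deterministic competitive ratio in the worst case over the number and the sizes of the queues. Theorems \ref{thm-general} and \ref{thm-lower} give
\[
2.034<\frac{59}{29}\le\rho^*\le1+\frac1{\ln2}<2.443,
\]
whereas the corresponding ratio under class segregation is 2 \cite{ABS}. For queues of size two, the optimal ratio is $59/29$, compared with $13/7$ for unit values \cite{AS}. The following problems remain open.
\begin{enumerate}
\item[(1)] Is $\rho^*=59/29$? By Lemma \ref{lem-compose}, it would suffice to find a $59/29$-safe policy for a single queue of each size $B\ge3$.
\item[(2)] Our lower bound adapts the input to a deterministic algorithm. Is there a randomized algorithm with ratio at most 2 for all $m$ and $B$?
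\end{enumerate}

\appendix
\section{An Example}\label{app}

The algorithm {\sc tlh} uses greedy admission and serves a queue whose head has the largest value. Take $n+1$ queues $Q_0,Q_1,\ldots,Q_n$ of size $B$ and a small $\delta>0$. Consider the following input.
\begin{enumerate}
\item[(1)] Each $Q_i$ with $i\in[1,n]$ receives a packet of value $\delta$, followed by $B-1$ packets of value 1.
\item[(2)] Before each of the next $n(B-1)$ send events, $Q_0$ receives a packet of value $2\delta$. Here {\sc tlh} always serves $Q_0$, while an offline algorithm transmits all the packets of value 1.
\item[(3)] Each $Q_i$ with $i\in[1,n]$ receives $B$ packets of value $1+i\delta$. Both algorithms keep exactly these packets.
\item[(4)] After each of the next $(n-1)B$ send events, $Q_1$ receives a packet of value $1+\delta$. Here {\sc tlh} empties $Q_n,\ldots,Q_2$ and its $Q_1$ stays full, while the offline algorithm serves $Q_1$ and accepts every new packet.
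\end{enumerate}
As $\delta\to0$, the benefit of {\sc tlh} tends to $nB$, and the offline benefit tends to $n(B-1)+(n-1)B+nB$. Their ratio is $3-1/B-1/n$. For every $B\ge2$ and large $n$, this exceeds $1+1/\ln2$.

\end{document}
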